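# Safe Distributionally Robust Planning: The Price of Safety and a Polynomial-Time Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study planning against a Wasserstein ball around an ensemble of learned models, subject to $K$ safety constraints, with no linearization of the return. We give a controller that calls only an unconstrained robust planner, meets all constraints up to a vanishing error, and approaches the worst-case reward of a controller that is told the true model. For a fixed ensemble size, an $\infty$-Wasserstein radius $\epsilon$, a state space of diameter $D$ and $T$ steps, the error is $O((D\ln(K+1)/(\epsilon T))^{1/3})$. The bound does not depend on the state dimension and needs neither ergodicity nor strict feasibility. A matching lower bound shows that this order is optimal. For finite Wasserstein orders the same rate holds up to logarithms. At horizons of any length, we also approximate the best safe feedback policy in time polynomial in $T$, when the dimension, the ensemble size and $K$ are fixed.

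## I. INTRODUCTION

A controller that plans with a learned model has to work when that model is wrong. The PETS algorithm [1] represents model error by an ensemble. Its distributionally robust (DR) extension, DR-PETS [2], plans against a $p$-Wasserstein ball around the ensemble. The analysis in [2] assumes a radius small enough for the return to be linearized, and it leaves safety constraints as an open direction.

Constraints change the structure of the problem. The model that is worst for the reward need not be worst for a constraint, so the scalar robust Bellman equation no longer describes the optimum. Two questions follow. How much performance is lost because one policy must be safe for every plausible model? Can the best such policy be computed efficiently?

We answer both. Our benchmark for the first is a clairvoyant controller, which is told the model before it acts. We call the smallest error with which a single policy can match it, in the reward and in all constraints, the *price of safety*. With one nominal model, $p=\infty$ and no constraint, this error is $O(D/(\epsilon T))$. With $K\ge1$ constraints and $T$ large, its worst-case order is exactly

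$$
\left(\frac{D\ln(K+1)}{\epsilon T}\right)^{1/3}. \tag{1}
$$

*Related work.* Unconstrained robust Markov decision processes (MDPs) with rectangular ambiguity obey a Bellman equation [3], and finite ones have polynomial-time algorithms [4], [5]. Safety constraints were combined with optimal transport ambiguity in [6]. Most theory for constrained robust MDPs concerns finite models and stationary policies. In that class strong duality can fail [7], gradient methods have been proposed [8], and optimizing several worst-case criteria is NP-hard [9]. In [10], Markov policies are shown to be suboptimal and the state is augmented with the unspent budget.

The closest earlier results use Blackwell approachability [11] in finite stochastic games [12], [13]. Under a recurrence condition, they treat long-run average constraints against an adversary [14]. Multipliers are updated during execution in [15], for a fixed MDP. Our controller builds on these ideas, on exponential weights [16], and on the elimination of hypotheses that miss their predicted reward [17]. The span bound (3) is known for total variation balls [18]. Our main lower bound uses the posterior martingale of repeated games with incomplete information [19]. Lemma III.4 is a discretized set-valued dynamic program of the kind found in [20]–[22], and grid abstractions under Wasserstein ambiguity appear in [23].

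*Contributions.* We prove:

(i) a reduction from safe DR control to unconstrained robust planning, for every order $p$ and every compact state space (Theorem III.3);

(ii) an approximation scheme for the best safe feedback policy in continuous state spaces at any horizon, fully polynomial for $p=\infty$ (Theorem III.5);

(iii) lower bounds showing that (1) is optimal, and that for $p=\infty$ the dependence on the ensemble size is optimal up to a logarithm (Theorems IV.1 and IV.2).

Unlike [2], we use the exact worst case. Unlike [7]–[10], we treat continuous states and compete with all history-dependent policies. Unlike [12], [14], we assume no recurrence, and we obtain a sharp finite-time rate that is independent of the number of states. Result (i) requires $T\gg D/\epsilon$ and an exact unconstrained planner. Result (ii) requires neither, but its cost is exponential in the dimension, the ensemble size and $K$.

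## II. PRELIMINARIES AND PROBLEM SETUP

For a probability measure $q$ and a function $h$, we write $qh=\int h\,dq$. The $1$-Wasserstein distance between measures on the state space is $W$. It is convex in each argument and bounded by the diameter of the space. Inequalities between vectors are componentwise, and a scalar added to a vector is added to every component.

### A. Ensemble models

The state space $\mathcal X$ and the action space $\mathcal U$ are compact metric spaces, and $\mathcal X$ has diameter $D$. A *model* is a time-invariant Borel kernel $f(\cdot|x,u)$. We are given models $\hat f_1,\dots,\hat f_B$ that are continuous in $(x,u)$ with respect to $W$.

There is a reward $g^0$ and there are safety scores $g^1,\dots,g^K$, all continuous from $\mathcal X\times\mathcal U$ to $[0,1]$. A cost $c$ corresponds to the score $1-c$. A *policy* $\pi$ may use the whole history and private randomness. From a fixed initial state $x_0$, let

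$$
J^k(\pi,f)=\mathbb E\Big[\frac1T\sum_{t=0}^{T-1}g^k(x_t,u_t)\Big].
$$

### B. Distributionally robust MDPs

The metric on models is left general in [2]. We take

$$
d(f,f')=\sup_{x,u}W\big(f(\cdot|x,u),f'(\cdot|x,u)\big),\qquad 
\mathcal F_b(\delta)=\{f:d(f,\hat f_b)\le\delta\}.
$$

**Definition 1 (ambiguity set).** Let $p\in[1,\infty]$ and $0<\epsilon\le\rho\le D$, with $\rho=\epsilon$ if $p=\infty$. The set $\Omega$ consists of the finitely supported laws of a pair $(b,f)$ such that $b$ is uniform, $f\in\mathcal F_b(\rho)$, and $d(f,\hat f_b)$ has $L^p$ norm at most $\epsilon$. For a function $F$ on $\mathcal F=\bigcup_b\mathcal F_b(\rho)$, put $\mathcal R[F]=\inf_\Omega\mathbb E F(f)$.

The parameter $\rho$ is the largest model error considered possible. For $\rho=D$, or for $p=\infty$, we recover the Wasserstein ball of [2]. Finite support only avoids measurability questions: by Carathéodory's theorem, it does not change the infimum for measurable data.

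A *$(b,\delta)$-adversary* sees the entire past, including $u_t$, and then chooses a law $q_t$ for $x_{t+1}$ with $W(q_t,\hat f_b(\cdot|x_t,u_t))\le\delta$. Every model in $\mathcal F_b(\delta)$ is such an adversary.

We now describe the unconstrained planner. Let $\mathbf w$ be a probability vector, $g_{\mathbf w}=\sum_{k=0}^Kw_kg^k$, $\delta\in(0,D]$ and $\gamma=1-\theta\in[0,1)$. Let $V$ be the optimal $\gamma$-discounted robust value for the reward $g_{\mathbf w}$ and the set $\mathcal F_b(\delta)$. Put $h=V-\min V$ and $a=a_{b,\delta}(\mathbf w)=\theta\min V\in[0,1]$. The Bellman equation reads

$$
h(x)+a=\max_u\Big\{g_{\mathbf w}(x,u)+\gamma\min_{q:\,W(q,\hat f_b(\cdot|x,u))\le\delta}qh\Big\}. \tag{2}
$$

Appendix B shows that $h$ is continuous and that Borel optimizers exist. The *planner* returns $a$ and a maximizing action for each state. We will use

$$
0\le h\le\min\{1/\theta,\ D/\delta\}. \tag{3}
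$$

The first bound holds because $0\le V\le1/\theta$. For the second, the adversary can move a fraction $\delta/D$ of the mass to a zero of $h$, so (2) gives $\max h\le1+(1-\delta/D)\max h$.

### C. Problem statement

**Problem 1.** Given thresholds $\beta_1,\dots,\beta_K\in[0,1]$, find a policy attaining

$$
v^\star=\sup_\pi\ \mathcal R[J^0(\pi,\cdot)]\quad\text{s.t.}\quad J^k(\pi,f)\ge\beta_k\ \text{ for all }k\ge1,\ f\in\mathcal F.
$$

**Assumption 1.** For each $f\in\mathcal F$, some policy, which may depend on $f$, satisfies $J^k(\pi,f)\ge\beta_k$ for all $k\ge1$.

This is weaker than feasibility of Problem 1. Let $\mathrm{OPT}(f)$ be the supremum of $J^0(\pi,f)$ over these policies. The *clairvoyant value* is $v^c=\mathcal R[\mathrm{OPT}]$, and $v^\star\le v^c$.

**Definition 2.** A policy is *$\eta$-clairvoyant* if $\mathcal R[J^0(\pi,\cdot)]\ge v^c-\eta$ and $J^k(\pi,f)\ge\beta_k-\eta$ for all $k\ge1$ and $f\in\mathcal F$. The *price of safety* is the infimum of the $\eta\ge0$ for which such a policy exists.

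## III. MAIN RESULTS

We first replace $\Omega$ by finitely many balls. Fix $\kappa$ such that $1/\kappa\ge2$ is an integer. For $p<\infty$, let $c_p=2p+1$ and

$$
\mathcal D=\{\min(l\kappa\epsilon,\rho):l=1,\dots,\kappa^{-2}\}\cup\{\rho\}.
$$

For $p=\infty$, let $c_p=0$ and $\mathcal D=\{\epsilon\}$. For $\delta\in\mathcal D$, let $\delta^-$ be its predecessor in $\mathcal D\cup\{0\}$, and let $\delta^+=\min(\delta+\kappa\epsilon,\rho)$. For a table $(z_{b,\delta})$, define

$$
\Lambda(z)=\min\Big\{\sum_{b,\delta}\nu_{b,\delta}z_{b,\delta}:\ \nu\ge0,\ \sum_\delta\nu_{b,\delta}=\frac1B\ \forall b,\ \sum_{b,\delta}\nu_{b,\delta}(\delta^-)^p\le\epsilon^p\Big\}.
$$

The last constraint is omitted when $p=\infty$. The map $\Lambda$ is monotone and commutes with the addition of constants.

**Lemma III.1.** For every $F:\mathcal F\to[0,1]$,

$$
\Lambda\Big(\inf_{\mathcal F_b(\delta)}F\Big)\le\mathcal R[F]\le\Lambda\Big(\inf_{\mathcal F_b(\delta^+)}F\Big)+c_p\kappa .
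$$

The proof is in Appendix A.

### A. Safe control from unconstrained planning

Set $\theta=\kappa\epsilon/D$, and let $v_b(\delta)=\inf_{f\in\mathcal F_b(\delta)}\mathrm{OPT}(f)$. Our controller will replan with probability $\theta$ at each step. A restart from an unfavorable state at this rate can be viewed as one more model perturbation, of size at most $\theta D$. The next lemma uses this fact in place of a recurrence assumption.

**Lemma III.2.** Under Assumption 1, for all $b$, $\delta\in\mathcal D$ and $\mathbf w$,

$$
a_{b,\delta}(\mathbf w)\ge w_0v_b(\delta^+)+\sum_{k\ge1}w_k\beta_k-2\kappa-\frac1{\theta T}.
$$

*Proof.* Let $f^*(\cdot|x,u)$ attain the minimum in (2), and let $y$ be a zero of $h$.

If $\delta+\kappa\epsilon\le\rho$, let $f$ follow $f^*$ with probability $\gamma$ and jump to $y$ otherwise. Then $d(f,\hat f_b)\le\delta+\theta D=\delta^+$ and $fh=\gamma f^*h$.

Otherwise $\delta\ge\epsilon/2$, and we take $f=f^*$. Then (3) gives $fh\le\gamma f^*h+\theta D/\delta\le\gamma f^*h+2\kappa$.

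In both cases $f\in\mathcal F_b(\delta^+)$, and for all $(x,u)$,

$$
g_{\mathbf w}(x,u)+f(\cdot|x,u)h\le h(x)+a+2\kappa .
$$

Summing along a trajectory gives $\sum_kw_kJ^k(\pi,f)\le a+2\kappa+1/(\theta T)$ for every $\pi$. Take the supremum over the policies that are feasible under $f$. ∎

The controller keeps a deficit $Y_k$ for each $k=0,\dots,K$, and a statistic $S_i$ for each *hypothesis* $i=(b,\delta)$ with $\delta\in\mathcal D$. These variables start at zero, and all hypotheses start active. Let $A_i=2D\ln(2/\kappa)/(\kappa\delta)$. Time is divided into epochs, each of which runs as follows.

1. Set $w_k\propto\exp(\kappa\theta Y_k)$.
2. Choose an active hypothesis $i$ with the largest $a_i(\mathbf w)$, and call this value $a$.
3. Let $\beta_0$ be the largest number in $[0,1]$ such that $\sum_{k=0}^Kw_k\beta_k\le a+3\kappa$. If there is none, set $\beta_0=0$.
4. At each step, apply the planner's action for $(i,\mathbf w)$. Add $\beta_k-g^k(x_t,u_t)$ to each $Y_k$, and add $a-g_{\mathbf w}(x_t,u_t)-\kappa$ to $S_i$.
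5. After observing $x_{t+1}$, toss a fresh coin that ends the epoch with probability $\theta$. If $S_i>A_i$, deactivate $i$ and end the epoch regardless of the coin. If the epoch has not ended, return to item 4.

If no hypothesis remains active, the controller acts arbitrarily. Since $a_{b,\delta}(\mathbf w)$ is nonincreasing in $\delta$, each epoch needs at most $B$ planner calls, whatever the value of $K$.

**Theorem III.3.** Let Assumption 1 hold, let $\Gamma=\sum_{\delta\in\mathcal D}\epsilon/\delta$, and suppose that

$$
T\ge\frac D\epsilon\left(\frac{\ln(K+1)}{\kappa^3}+\frac{3B\Gamma\ln(2/\kappa)}{\kappa^2}\right). \tag{4}
$$

For every $b$, every $\delta\in\mathcal D$ and every $(b,\delta)$-adversary, the controller achieves

$$
J^0\ge v_b(\delta^+)-8\kappa,\qquad J^k\ge\beta_k-8\kappa\quad(k\ge1). \tag{5}
$$

In particular, it is $(8+c_p)\kappa$-clairvoyant.

Here $\Gamma=1$ for $p=\infty$, and $1\le\Gamma\le1+\kappa^{-1}(1+2\ln(1/\kappa))$ otherwise. For fixed $B$ and $p$, this gives the rate (1), with an extra logarithmic factor when $p<\infty$. The controller does not know $b$ or $\delta$, so (5) adapts to the actual model error.

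*Proof.* Fix $i=(b,\delta)$ and a $(b,\delta)$-adversary.

*Step 1: hypothesis $i$ is deactivated with probability at most $\kappa$.* Let $\lambda=\kappa\delta/(2D)$. By (3), every function $h$ computed for $i$ satisfies $\lambda h\le\kappa/2$.

Put $H_0=0$. If step $t$ uses $i$ and its coin does not end the epoch, put $H_{t+1}=h(x_{t+1})$, with the $h$ of that epoch. Otherwise put $H_{t+1}=0$. We claim that

$$
\Psi_t=e^{\lambda S_i(t)}(1-\lambda H_t),
$$

stopped at the deactivation of $i$, is a supermartingale.

A step that does not use $i$ leaves $\Psi_t$ unchanged. For a step that uses $i$, write $H=h(x_t)\ge H_t$ and $s=a-g_{\mathbf w}(x_t,u_t)\in[-1,1]$. By (2), the conditional mean of $H_{t+1}$ is $\gamma q_th\ge H+s$. Using $1-z\le e^{-z}$,

$$
\begin{aligned}
\mathbb E[\Psi_{t+1}\mid\text{past}]
&\le e^{\lambda S_i(t)}e^{\lambda(s-\kappa)}(1-\lambda H-\lambda s)\\
&\le e^{\lambda S_i(t)}(1-\lambda H)\exp\Big(-\lambda\kappa-\lambda s\frac{\lambda H}{1-\lambda H}\Big)\le\Psi_t .
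\end{aligned}
$$

The last inequality uses $\lambda H/(1-\lambda H)\le\kappa$. We have $\Psi_0=1$, and at deactivation $\Psi_t\ge e^{\lambda A_i}/2=1/\kappa$. Markov's inequality completes this step. Let $\mathcal E$ be the event that $i$ stays active.

*Step 2: the weighted deficit is small on $\mathcal E$.* Condition (4) gives $1/(\theta T)\le\kappa$. On $\mathcal E$, every epoch has $a\ge a_i(\mathbf w)$. By Lemma III.2, the number $v_b(\delta^+)$ satisfies the inequality in item 3. Hence the chosen $\beta_0$ satisfies it too, and $\beta_0\ge v_b(\delta^+)$.

Let epoch $r$ have weights $\mathbf w_r$ and length $n_r$, and let $\mathbf y_r$ be the increment of $(Y_0,\dots,Y_K)$ during it. Every statistic satisfies $S_j\le A_j+1$, and (4) gives $\sum_j(A_j+1)\le\kappa T$. Therefore, on $\mathcal E$,

$$
\sum_r\mathbf w_r^\top\mathbf y_r\le\sum_jS_j(T)+4\kappa T\le5\kappa T. \tag{6}
$$

*Step 3: every deficit is small.* The entries of $\mathbf y_r$ lie in $[-n_r,n_r]$. By Hoeffding's lemma, the quantity $\ln\sum_ke^{\kappa\theta Y_k}$ increases during epoch $r$ by at most $\kappa\theta\,\mathbf w_r^\top\mathbf y_r+(\kappa\theta n_r)^2/2$. Summing and using (4) and (6), we obtain on $\mathcal E$

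$$
\max_kY_k(T)\le\frac{\ln(K+1)}{\kappa\theta}+5\kappa T+\frac{\kappa\theta}2\sum_rn_r^2\le6\kappa T+\frac{\kappa\theta}2\sum_rn_r^2 .
$$

The position of a given step within its epoch exceeds $n$ only if none of the preceding $n$ coins ended an epoch. Its mean is thus at most $1/\theta$. Since $n^2=\sum_{j=1}^n(2j-1)$, we get $\mathbb E\sum_rn_r^2\le2T/\theta$.

On $\mathcal E$, the variables $Y_k(T)$ bound the total shortfalls from the targets $v_b(\delta^+),\beta_1,\dots,\beta_K$. This event contributes at most $7\kappa T$ to each expected shortfall. Its complement contributes at most $\kappa T$, by Step 1. This proves (5).

Finally, apply Lemma III.1 first to $J^0(\pi,\cdot)$ and then to $\mathrm{OPT}$:

$$
\mathcal R[J^0(\pi,\cdot)]\ge\Lambda\big(v_b(\delta^+)\big)-8\kappa\ge v^c-(8+c_p)\kappa .\qquad∎
$$

**Remark 1.** For $K=0$, $B=1$ and $p=\infty$, take $\theta=1/T$ in (2). Summing (2) and using (3) shows that the planner's policy earns at least $a-D/(\epsilon T)$, and that $\mathrm{OPT}(f^*)\le a+2D/(\epsilon T)$. Without constraints, the price is thus at most $3D/(\epsilon T)$.

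### B. The best safe policy at any horizon

At short horizons $v^c$ may be out of reach, so we now approximate $v^\star$ itself. We start with a finite problem having $m$ criteria. Criterion $i$ has rational payoffs $g^i_t(x,u)\in[0,1]$ and nonempty rational polytopes $\mathcal P^i(x,u)$ of transition laws. The polytopes are given by linear inequalities, possibly with auxiliary variables. Let $G_i(\pi)$ be the least expected total payoff of criterion $i$ when an adversary, seeing past states and actions, chooses each transition law from $\mathcal P^i$.

**Lemma III.4.** In time polynomial in the input size and $(1+T/\kappa)^m$, one can compute a finite set $\mathcal L\subset\mathbb R^m$ and policies $\pi_{\boldsymbol\ell}$, $\boldsymbol\ell\in\mathcal L$, such that:

(a) $\mathbf G(\pi_{\boldsymbol\ell})\ge\boldsymbol\ell-\kappa T$, even if the adversary has additional information about the past;

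(b) for every policy $\pi$ given by action probabilities conditional on the history, some $\boldsymbol\ell\in\mathcal L$ satisfies $\boldsymbol\ell\ge\mathbf G(\pi)-\kappa T$.

*Proof.* Put $\mathcal L_T(x)=\{\mathbf 0\}$. For $t<T$, let $\mathcal Z_t(x)$ consist of the vectors $\mathbf v\ge0$ for which there are action probabilities $\alpha_u$ and vectors $\mathbf z_{u,y}\in\operatorname{conv}\mathcal L_{t+1}(y)$ such that, for all $i$,

$$
v_i\le\sum_u\alpha_u\Big(g_t^i(x,u)+\min_{q\in\mathcal P^i(x,u)}\sum_yq(y)z_{u,y,i}\Big). \tag{7}
$$

Set $\mathcal L_t(x)=\mathcal Z_t(x)\cap\kappa\mathbb Z^m$ and $\mathcal L=\mathcal L_0(x_0)$.

Substitute $\alpha_u\mathbf z_{u,y}=\sum_{\boldsymbol\ell\in\mathcal L_{t+1}(y)}\mu_{u,y,\boldsymbol\ell}\,\boldsymbol\ell$, where $\mu\ge0$ and $\sum_{\boldsymbol\ell}\mu_{u,y,\boldsymbol\ell}=\alpha_u$. After dualizing each minimum, (7) becomes a linear system. So $\mathcal Z_t(x)$ is a convex subset of $[0,T]^m$, and each grid point is tested by one linear program. The coefficients are input data and grid points, which gives the time bound.

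The set $\mathcal Z_t(x)$ is also closed downward in $\mathbb R_+^m$. Hence rounding any of its points down to the grid gives a point of $\mathcal L_t(x)$. This applies in particular to the points of $\operatorname{conv}\mathcal L_t(x)$.

For (a), the policy stores a vector $\boldsymbol\ell\in\mathcal L_t(x_t)$ and uses a solution of (7) for $\mathbf v=\boldsymbol\ell$. It draws $u$ from $\alpha$, observes the next state $y$, and stores $\mathbf z_{u,y}$ rounded down. By (7) and backward induction, its remaining payoff in criterion $i$ has conditional mean at least $\ell_i-\kappa(T-t)$.

For (b), consider any policy started at $(t,x)$. Its vector of guarantees satisfies (7) with equality when $\mathbf z_{u,y}$ is the vector of guarantees of its continuation after $(u,y)$. By induction, each such vector can be replaced by a point of $\mathcal L_{t+1}(y)$ at a loss of at most $\kappa(T-t-1)$. The right side of (7) is then a point of $\mathcal Z_t(x)$, and rounding it down loses at most $\kappa$ more. ∎

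Lemma III.4 competes with policies that withstand history-dependent adversaries. Problem 1 only asks a policy to withstand time-invariant models, which it could try to identify. The next proof shows that this gives no advantage in a continuous state space, because a small perturbation can record the whole history in the state.

**Assumption 2.** The spaces are $\mathcal X=[0,1]^{n_x}$ and $\mathcal U=[0,1]^{n_u}$, with the maximum norm. The maps $g^k$ and $\hat f_b$ are $L$-Lipschitz. At rational points they can be approximated within $\xi$ in time polynomial in $1/\xi$, by rational numbers and by finitely supported rational measures (in $W$), respectively. The remaining data are rational.

**Theorem III.5.** Let Assumption 2 hold, let Problem 1 be feasible, and fix $n_x,n_u,B,K$. For every $\eta\in(0,1)$, one can compute a policy with

$$
\mathcal R[J^0(\pi,\cdot)]\ge v^\star-\eta,\qquad J^k(\pi,f)\ge\beta_k-\eta\quad(k\ge1,\ f\in\mathcal F).
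$$

For $p=\infty$, the time is polynomial in $T$, $L$, $1/\epsilon$, $1/\eta$ and the input size. For each fixed integer $p$ and fixed $\eta$, it is polynomial in the other quantities.

*Proof.* Take the largest admissible $\kappa\le\eta/(5+c_p)$, and let $\xi=\kappa^2\epsilon/(4T)$. Partition $\mathcal X$ and $\mathcal U$ into cubes whose side is a small constant times $\xi/(1+L)$, and let $[x]$ and $[u]$ denote cell centers. By Assumption 2, we can compute payoffs $\bar g^k\in[0,1]$ and kernels $\bar f_b$ on the centers such that, for all $(x,u)$,

$$
\|x-[x]\|\le\xi,\quad|\bar g^k([x],[u])-g^k(x,u)|\le\xi,\quad W\big(\bar f_b(\cdot|[x],[u]),\hat f_b(\cdot|x,u)\big)\le\xi .
$$

Apply Lemma III.4 to the criteria $(b,\delta,0)$ for $\delta\in\mathcal D$ and $(b,\rho,k)$ for $k\ge1$. There are $m=B(|\mathcal D|+K)$ of them. Criterion $i=(b,\delta,k)$ has payoff $\bar g^k$. Its polytope is the set of laws on the centers within distance $\delta+2\xi$ of $\bar f_b$. For a policy in the continuous problem, let $R_i(\pi)=\inf_{f\in\mathcal F_b(\delta)}J^k(\pi,f)$.

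*From the grid to the system.* Run $\pi_{\boldsymbol\ell}$ on the rounded states. Under any $(b,\delta)$-adversary, the conditional law of $[x_{t+1}]$ lies in the polytope above. Lemma III.4(a) gives

$$
\mathbf R(\pi_{\boldsymbol\ell})\ge\boldsymbol\ell/T-2\kappa . \tag{8}
$$

*From the system to the grid.* There are finitely many grid histories $\chi$ that start at $[x_0]$, end in a state, and have at most $T$ transitions. Assign to each a distinct point $e(\chi)$ in the cell of its last state, and assign $x_0$ to the initial history. The encoding $e$ is the same for all criteria and all adversaries.

Let $\pi$ be any policy for the continuous problem. Feed it the points that encode the successive prefixes of $\chi$. Let $\omega(\chi,u)$ be the probability that its rounded actions are those recorded in $\chi$, followed by $u$. Define a grid policy by $\bar\pi(u|\chi)=\omega(\chi,u)/\sum_{u'}\omega(\chi,u')$, and arbitrarily when the denominator is zero.

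Fix $i=(b,\delta,k)$ and a grid adversary $q(\cdot|\chi,u)$ for this criterion. Let $q'=(1-\kappa/T)q+(\kappa/T)\bar f_b$. Define a time-invariant model $f$ as follows. If $\chi$ has fewer than $T$ transitions, then from $e(\chi)$ under action $u$ it moves to $e(\chi,[u],y)$ with probability $q'(y|\chi,[u])$. Elsewhere it equals $\hat f_b$. Since $\delta\ge\kappa\epsilon$,

$$
d(f,\hat f_b)\le(1-\kappa/T)(\delta+2\xi)+2\xi\le\delta .
$$

Under $(\pi,f)$, the probability of a rounded trajectory is $\omega$ times the product of its transition probabilities $q'$. This is its probability under $(\bar\pi,q')$. Coupling the transitions shows that this law is within total variation $\kappa$ of the law under $(\bar\pi,q)$. As $q$ was arbitrary, $G_i(\bar\pi)/T\ge R_i(\pi)-\kappa-\xi$. The policy $\bar\pi$ does not depend on $i$, so Lemma III.4(b) gives one $\boldsymbol\ell\in\mathcal L$ with

$$
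\boldsymbol\ell/T\ge\mathbf R(\pi)-3\kappa . \tag{9}
$$

*Selection.* Among the $\boldsymbol\ell\in\mathcal L$ with $\ell_{b,\rho,k}/T\ge\beta_k-3\kappa$ for all $b$ and $k\ge1$, choose one that maximizes $\Lambda(\ell_{b,\delta,0}/T)$. By (9), every feasible $\pi$ supplies a candidate. By (8), the chosen policy misses each threshold by at most $5\kappa$. By (8), (9) and Lemma III.1, for every feasible $\pi$,

$$
\mathcal R[J^0(\pi_{\boldsymbol\ell},\cdot)]\ge\Lambda\big(R_{b,\delta,0}(\pi)\big)-5\kappa\ge\mathcal R[J^0(\pi,\cdot)]-(5+c_p)\kappa .
$$

The grid has polynomial size. Also, $m=B(K+1)$ for $p=\infty$ and $m\le B(K+1+\kappa^{-2})$ otherwise. The time bounds follow. ∎

**Remark 2.** The proof is unchanged if the payoffs at time $t$ carry a discount factor. It therefore covers the objective of [2], whose open-loop sequences are among the competing policies. No factor $L^T$ appears, even for unstable deterministic dynamics.

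**Remark 3.** Suppose the constraints can be met with margin $\mu\ge\eta$, where $\eta$ is the error in Theorem III.3 or III.5. Running the corresponding algorithm with thresholds $\beta_k+\eta$ then satisfies the original constraints exactly. The benchmark falls by at most $\eta/\mu$, because a competitor can follow the strictly feasible policy with probability $\eta/\mu$.

In summary, unconstrained planning suffices to approach the clairvoyant value at long horizons, and the true optimum can be approximated at every horizon. It remains to show that the horizon required in (4) is necessary.

## IV. WORST-CASE EXAMPLES

### A. Example: the price of safety

**Theorem IV.1.** Let $K\ge1$, $n=\lfloor\log_2(K+1)\rfloor$, $\epsilon\in(0,1]$ and $\epsilon T\ge8000n$. There is a finite instance with $B=1$, $\rho=\epsilon$ and $D=1+\epsilon$ that satisfies Assumption 1 and whose price of safety, for every $p$, is at least

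$$
\frac1{66}\Big(\frac n{\epsilon T}\Big)^{1/3}.
$$

Rescaling the metric gives any ratio $D/\epsilon\ge2$. In the example, each criterion assigns a value to an asset, and the controller trades at a slowly moving price. A controller that knows the model profits under all criteria at once. One that does not can be made to face a fair price.

*Proof.* Let $R=\epsilon T/n$ and $\alpha=1/(2\lceil2R^{1/3}\rceil)$. Since $R\ge8000$,

$$
\alpha\ge\frac{R^{-1/3}}{4.1},\qquad4R\alpha^3\le\frac1{16},\qquad\alpha+\frac1{\alpha R}\le\frac1{16}. \tag{10}
$$

*The instance.* A state $(j,y,z)$ consists of an asset $j\in\{1,\dots,n\}$, a price $y\in\alpha\mathbb Z\cap[-\frac12,\frac12]$ and a bonus $z\in\{0,1\}$. The metric is $\mathbf 1[(j,y)\ne(j',y')]+\epsilon|z-z'|$. The initial state is $(1,0,0)$, and $\mathcal U=\{-1,1\}$.

The nominal model $\hat f$ keeps $j$ and sets the bonus to $1$. With probability $\epsilon\alpha$ it moves $y$ to a uniformly chosen neighboring price, and otherwise it keeps $y$.

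For $\sigma\in\{-1,1\}^n$, define

$$
G^\sigma=z+u(\sigma_j-y),\qquad g^\sigma=(G^\sigma+3/2)/4\in[0,1].
$$

One $g^\sigma$ is the reward. The others are safety scores with threshold $\beta=(3\alpha/8+3/2)/4$. Any remaining constraints are trivial.

*A controller that knows the model.* Fix $f\in\mathcal F$ and weights $\mathbf w$ on the sign vectors, with mean $\bar\sigma$. Put

$$
s=|\bar\sigma_j-y|,\qquad\phi=\frac{\min(s,\alpha)}{2\epsilon\alpha}\in\Big[0,\frac1{2\epsilon}\Big],\qquad h=z+\phi .
$$

Let $q$ be within distance $\epsilon$ of the nominal law, and let $\tau$ be the total variation distance between their $(j,y)$-marginals. Every coupling costs at least $\tau+\epsilon q(z=0)$, so $q(z=1)\ge\tau/\epsilon$. Hence

$$
qh\ge\tau/\epsilon+\hat f\phi-\tau/(2\epsilon)\ge\hat f\phi .
$$

At a neighboring price, the corresponding quantity $s'$ satisfies $\min(s',\alpha)\ge\alpha-\min(s,\alpha)$. Thus $\hat f\phi\ge\phi+\alpha/2-\min(s,\alpha)$. The better action earns the weighted payoff $z+s$, and

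$$
z+s+qh\ge h+\alpha/2 .
$$

Summing over time, the average weighted payoff is at least $\alpha/2-3/(2\epsilon T)\ge3\alpha/8$, by (10). This holds for every $\mathbf w$. By the minimax theorem, a mixture of deterministic policies earns at least $3\alpha/8$ in every $G^\sigma$ under $f$. So Assumption 1 holds and $v^c\ge\beta$.

*A controller that does not.* Define models $f_\sigma$ as follows.

- If $|y|<\frac12$, move to each $y'=y\pm\alpha$ with probability $\frac{\epsilon\alpha}2\cdot\frac{1+\sigma_jy'}{1+\sigma_jy}$, and otherwise keep $y$. Independently, set the bonus to $1$ with probability $\alpha^2$.
- If $|y|=\frac12$, keep $(j,y)$, except that when $j<n$ move to $(j+1,0)$ with probability $\epsilon\alpha$. Independently, set the bonus to $1$ with probability $\alpha$.

The distances to the nominal law are at most $\epsilon\alpha^2+\epsilon(1-\alpha^2)$ and $\epsilon\alpha+\epsilon(1-\alpha)$, respectively. Both equal $\epsilon$, so $f_\sigma\in\mathcal F$.

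Draw $\sigma$ uniformly and run any policy under $f_\sigma$. The likelihood of a history telescopes. It depends on $\sigma$ only through $\prod_{i\le j}(1+\sigma_iy_i)$, where $y_i$ is the latest price of asset $i$. The posterior mean of $\sigma_j$ is therefore the current price, and $\mathbb E[u(\sigma_j-y)]=0$ at every step. Only the bonus contributes to the expected payoff.

After averaging over $\sigma$, an interior price moves by $\pm\alpha$ with probability $\epsilon\alpha/2$ each. So the mean of $(j-1)/4+y^2$ grows by at most $\epsilon\alpha^3$ per step. By Markov's inequality, at any time up to $T$, the event $\{j=n,\ |y|=\frac12\}$ has probability at most $4R\alpha^3$. The expected total time spent at the boundary prices of the other assets is at most $n/(\epsilon\alpha)$. By (10), the average expected bonus is at most

$$
\alpha^2+\alpha\Big(4R\alpha^3+\frac1{\alpha R}\Big)\le\frac\alpha8 .
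$$

Some $\sigma$ therefore has $J^\sigma(\pi,f_\sigma)\le\beta-\alpha/16$. Either a constraint is missed by at least $\alpha/16$, or the worst-case reward is at most $v^c-\alpha/16$. Finally, $\alpha/16\ge R^{-1/3}/66$. ∎

For $K=1$, a constant action makes the constrained payoff $G^\sigma$ at least $1/2$ under every model. Strict feasibility thus does not improve the exponent $1/3$.

### B. Example: the ensemble size

The second term of (4) is also needed. The argument is the standard one for bandits with slow dynamics [24].

**Theorem IV.2.** Let $B\ge2$, $\epsilon\le1/4$ and $\epsilon T\ge B$. There is an instance with $K=0$, $p=\infty$ and $D=1$ whose price is at least $\sqrt{B/(\epsilon T)}/256$.

*Proof.* Let $\mathcal X=\{0,1\}$, $\mathcal U=\{1,\dots,B\}$, $g^0=x$, $x_0=0$ and $\alpha=\frac14\sqrt{B/(\epsilon T)}$. For $b=0,\dots,B$, put

$$
f_b(1|x,u)=(1-4\epsilon)x+2\epsilon+\alpha\epsilon\mathbf 1[u=b].
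$$

For $b\ge1$, let $\hat f_b(1|x,u)=f_b(1|x,u)+\epsilon$. Then $f_b\in\mathcal F_b(\epsilon)$, and every model in this ball moves to state $1$ with at least the probability that $f_b$ does. Hence $v^c$ is at least the value of always playing $b$ under $f_b$.

Under $f_b$, another action at a time $t<T/2$ lowers the expected total reward by

$$
\alpha\epsilon\sum_{i=0}^{T-t-2}(1-4\epsilon)^i\ge\alpha/8 .
$$

Let $N_b$ count the plays of $b$. The Kullback–Leibler divergence of the trajectory law under $f_0$ from that under $f_b$ is at most $2\alpha^2\epsilon\,\mathbb E_{f_0}N_b$. By Pinsker's and Jensen's inequalities, their total variation distance, averaged over $b\ge1$, is at most $\alpha\sqrt{\epsilon T/B}=1/4$. The average probability of $u_t\ne b$ under $f_b$ is therefore at least $1-1/B-1/4\ge1/4$. The average loss per step is at least $\alpha/64$. ∎

Ensemble members can be duplicated and trivial constraints can be added, so both examples extend to all $K\ge1$ and $B\ge2$. For $p=\infty$, condition (4) is thus optimal up to constants and the logarithm in its second term.

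## APPENDIX

### A. Proof of Lemma III.1

For $p=\infty$, all three quantities equal $\frac1B\sum_b\inf_{\mathcal F_b(\epsilon)}F$. Let $p<\infty$.

Given a law in $\Omega$, let $\delta$ be the least element of $\mathcal D$ with $\delta\ge d(f,\hat f_b)$. Then $\delta^-\le d(f,\hat f_b)$, so the law of $(b,\delta)$ is feasible for $\Lambda$. This proves the first inequality.

For the second, draw $(b,\delta)$ from a feasible $\nu$. If $\delta-\delta^->\kappa\epsilon$, then $\delta^-=\epsilon/\kappa$, which has probability at most $\kappa$ by Markov's inequality. In that case set $f=\hat f_b$. Otherwise, with probability $(1+2\kappa)^{-p}$ let $f$ be a near-minimizer of $F$ on $\mathcal F_b(\delta^+)$, and with the remaining probability set $f=\hat f_b$.

Whenever a near-minimizer is used, $\delta^+\le\delta^-+2\kappa\epsilon$. Minkowski's inequality then shows that the law of $(b,f)$ lies in $\Omega$. A near-minimizer is used except with probability at most $\kappa+1-(1+2\kappa)^{-p}\le c_p\kappa$. Since $0\le F\le1$, the second inequality follows. ∎

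### B. Well-posedness of the planner

Let $V$ be continuous. The minimum of $qV$ over a Wasserstein ball is attained, by compactness. If $W(q,P)\le\delta$ and $W(P,P')=s$, then $(\delta q+sP')/(\delta+s)$ is within $\delta$ of $P'$. So the minimum is Lipschitz in the center of the ball, with constant $(\max V-\min V)/\delta$.

The Bellman operator is therefore a contraction on the continuous functions of $(x,\mathbf w)$. The graphs of the sets of optimal actions and optimal transition laws are compact, and hence admit Borel selections.

## REFERENCES

[1] K. Chua, R. Calandra, R. McAllister, and S. Levine, "Deep reinforcement learning in a handful of trials using probabilistic dynamics models," *NeurIPS*, 2018.

[2] H. Jesawada, A. Acernese, G. Russo, and C. Del Vecchio, "DR-PETS: Learning-based control with planning in adversarial environments," arXiv:2503.20660, 2025.

[3] G. Iyengar, "Robust dynamic programming," *Math. Oper. Res.*, 2005.

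[4] H. Zhong and Y. Ye, "Linear programming representations and strongly polynomial algorithms for robust Markov decision processes," arXiv:2610.02131, 2026.

[5] J. Fearnley, "How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time," arXiv:2612.02217, 2026.

[6] J. Queeney, E. C. Ozcan, I. C. Paschalidis, and C. G. Cassandras, "Optimal transport perturbations for safe reinforcement learning with robustness guarantees," *TMLR*, 2024.

[7] S. Ma, Z. Chen, Y. Zhou, and H. Huang, "Rectified robust policy optimization for model-uncertain constrained reinforcement learning without strong duality," arXiv, 2025.

[8] T. Kitamura et al., "Near-optimal policy identification in robust constrained Markov decision processes via epigraph form," *ICLR*, 2025.

[9] T. Kitamura et al., "Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions," arXiv, 2026.

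[10] S. Ganguly and A. Ghosh, "Provably efficient sample complexity for robust CMDP," arXiv, 2025.

[11] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, 1956.

[12] N. Shimkin and A. Shwartz, "Guaranteed performance regions in Markovian systems with competing decision makers," *IEEE Trans. Autom. Control*, 1993.

[13] E. Milman, "Approachable sets of vector payoffs in stochastic games," *Games Econ. Behav.*, 2006.

[14] N. Shimkin, "Stochastic games with average cost constraints," in *Advances in Dynamic Games and Applications*, 1994.

[15] M. Calvo-Fullana, S. Paternain, L. Chamon, and A. Ribeiro, "State augmented constrained reinforcement learning: Overcoming the limitations of learning with rewards," *IEEE Trans. Autom. Control*, 2024.

[16] Y. Freund and R. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *J. Comput. Syst. Sci.*, 1997.

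[17] A. Pacchiano, C. Dann, C. Gentile, and P. Bartlett, "Regret bound balancing and elimination for model selection in bandits and RL," arXiv, 2020.

[18] L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist, and Y. Chi, "The curious price of distributional robustness in reinforcement learning with a generative model," *NeurIPS*, 2023.

[19] R. Aumann and M. Maschler, *Repeated Games with Incomplete Information*. MIT Press, 1995.

[20] T. Chen, V. Forejt, M. Kwiatkowska, A. Simaitis, and C. Wiltsche, "On stochastic games with multiple objectives," *MFCS*, 2013.

[21] Y. Chow and M. Pavone, "Stochastic optimal control with dynamic, time-consistent risk constraints," *ACC*, 2013.

[22] J. McMahan, "Polynomial-time approximability of constrained reinforcement learning," *ICML*, 2025.

[23] I. Gracia, D. Boskos, M. Lahijanian, L. Laurenti, and M. Mazo Jr., "Efficient strategy synthesis for switched stochastic systems with distributional uncertainty," *Nonlinear Anal. Hybrid Syst.*, 2025.

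[24] T. Jaksch, R. Ortner, and P. Auer, "Near-optimal regret bounds for reinforcement learning," *JMLR*, 2010.
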